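\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\pvrec}{\textup{\textsc{PV-Rec}}}
\newcommand{\pdrec}{\textup{\textsc{PD-Rec}}}
\newcommand{\pvman}{\textup{\textsc{PV-Man}}}
\newcommand{\pdman}{\textup{\textsc{PD-Man}}}
\newcommand{\domset}{\textsc{Dominating Set}}
\newcommand{\clique}{\textsc{Clique}}
\newcommand{\mulcliq}{\textsc{Multi-Colored Clique}}
\newcommand{\ba}{B_{\mathcal{A}}}
\newcommand{\bd}{B_{\mathcal{D}}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Two Short Reductions for Attacking and Defending Elections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
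\maketitle

\begin{abstract}
In the recounting game of Elkind et al., an attacker changes ballots in some districts of a plurality election, and a defender then recounts some of these districts. Gowda, Misra and Patel showed that each player's problem is W[1]- or W[2]-hard when parameterized by that player's budget, whether the election is decided by total votes or by weighted districts. We give a simpler proof of their theorems, including the accompanying fixed-parameter algorithms. For each of the two voting rules, one short reduction handles both players, and neither reduction needs color classes. For elections decided by total votes, the proof also strengthens the hardness of the attacker's problem from W[1] to W[2].
\end{abstract}

\section{Introduction}

A recount can undo electoral fraud, but only in the districts where it is held. Elkind et al.~\cite{Elkind} model the choice of these districts as a two-stage game. An attacker changes votes in at most $\ba$ districts, hoping to elect a preferred candidate. A defender sees the changes and restores the original votes in at most $\bd$ districts. The \emph{manipulation} problem (\textsc{Man}) asks whether the attacker can succeed. The \emph{recounting} problem (\textsc{Rec}) asks whether the defender can elect a given candidate after a given attack.

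Both problems are studied under two rules. \emph{Plurality over Voters} (PV) elects the candidate with the most votes overall. \emph{Plurality over Districts} (PD) awards the weight of each district to its local winner and elects the candidate who collects the most weight.

\paragraph*{Known Results.}
All four problems are NP-hard, even for unary input, although \pdrec{} is solvable in polynomial time for unweighted districts~\cite{Elkind}. Gowda, Misra and Patel~\cite{GMP} showed that, with the relevant player's budget as the parameter, \pvrec{} is W[2]-hard and the other three problems are W[1]-hard. They reduce \domset{} to \pvrec{}, give two different reductions from \mulcliq{} to \pvman{} and \pdrec{}, and sketch a fourth reduction from \pdrec{} to \pdman{}. They also observe that recounting is fixed-parameter tractable (FPT) in the number of districts, and that manipulation is FPT in the number of voters. We are not aware of another proof of their hardness results.

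\paragraph*{Our Contributions.}
We give a simpler proof of the two main theorems of~\cite{GMP}. The statements below are theirs, except that \pvman{} is now W[2]-hard rather than W[1]-hard. As in~\cite{GMP}, districts under PD carry weights, and hardness holds even when all numbers are written in unary.

\begin{theorem}\label{thm:rec}
With the defender's budget as the parameter, \pvrec{} is \textup{W[2]}-hard and \pdrec{} is \textup{W[1]}-hard. Both problems are FPT in the number of districts.
\end{theorem}

\begin{theorem}\label{thm:man}
With the attacker's budget as the parameter, \pvman{} is \textup{W[2]}-hard and \pdman{} is \textup{W[1]}-hard, even if $\bd=0$. Both problems are FPT in the number of voters.
\end{theorem}

The only outside results we use are the hardness of \domset{} and of \clique{}. The proof is simpler in three ways.
\begin{itemize}
\item \emph{One argument serves both players.} We prove each forward direction for the defender and each reverse direction for the attacker, who has more freedom. Two reductions then give all four hardness results.
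\item \emph{PV needs no clique reduction.} Once the changeable districts have equal size, the attacker faces the same covering problem as the defender. The edge districts, challenger candidates and consistency argument used for \pvman{} in~\cite{GMP} all disappear.
\item \emph{PD needs no selection gadgets.} In~\cite{GMP}, rivals for the colors and the ordered pairs of colors select vertices and edges, and every successful recount is shown to be ``well-formed''. We use a single rival, attached to the incidence graph of the input, and a single inequality replaces the structural analysis.
\end{itemize}

\paragraph*{Related Work.}
Several of our ingredients come from~\cite{GMP}. Exchanging the original and manipulated profiles is the idea of their sketch for \pdman{}. Our PV reduction combines the closed-neighborhood districts of their \pvrec{} proof with the dummy padding of their \pvman{} proof. The three kinds of changeable districts in our PD reduction correspond to their support, transfer and critical districts; our observation is that these suffice. The algorithms follow their enumeration approach, with the role of tie-breaking spelled out.

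Other ingredients go back to Elkind et al. They cap the attacker's gain by equal district sizes in a reduction from \textsc{Exact Cover by 3-Sets}~\cite[Theorem~3.3(ii)]{Elkind}. They also pass weight from one leading candidate through vertex and edge candidates in a reduction from \textsc{Independent Set}~\cite[Theorem~4.1(ii)]{Elkind}. In both reductions the budget grows with the instance, so neither gives parameterized hardness. To our recollection, narrowly split districts like those of Section~\ref{sec:pd} appear in their treatment of \pdman{} as well. Finally, selecting edges and charging for their endpoints is a standard way to reduce from \clique{}; see~\cite{Bulteau} for an example in election control.

For models in which the defender moves first, see Yin et al.~\cite{Yin} and Dey et al.~\cite{Dey}.

\section{Preliminaries}

We use the model of~\cite{Elkind,GMP}. An election has a set $C$ of candidates, a tie-breaking linear order $\succ$ on $C$, and $n$ voters divided into $k$ nonempty districts. District $i$ has $n_i$ voters and a positive integer \emph{weight}. Every voter votes for one candidate, and a \emph{profile} records the number of votes for each candidate in each district.
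\begin{itemize}
\item Under PV, the \emph{score} of a candidate is its total number of votes.
\item Under PD, each district is won by the candidate with the most votes there. The \emph{score} of a candidate is the total weight of the districts it wins.
\end{itemize}
The candidate with the highest score wins the election. All ties, local or global, go to the candidate who comes first in $\succ$.

Let $\vv$ be the original profile. The attacker has a budget $\ba$ and a \emph{limit} $\gamma_i\in\{0,\dots,n_i\}$ for each district $i$. A \emph{manipulation} selects a set $M$ of at most $\ba$ districts and changes at most $\gamma_i$ votes in each $i\in M$, giving a profile $\overline{\vv}$. A \emph{recount} selects a set $R\subseteq M$ of at most $\bd$ districts and restores $\vv$ on $R$. The defender chooses $R$ so that the resulting winner has the highest possible score in $\vv$, breaking ties by $\succ$. For $\mathcal{V}\in\{\mathrm{PV},\mathrm{PD}\}$ there are two problems.
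\begin{itemize}
\item $\mathcal{V}$-\textsc{Man}: given an election, $\vv$, the limits, both budgets and a candidate $p$, is there a manipulation such that $p$ wins after the defender's optimal recount?
\item $\mathcal{V}$-\textsc{Rec}: given an election, $\vv$, $\overline{\vv}$, the budget $\bd$ and a candidate $p$, can $p$ be made the winner by restoring at most $\bd$ districts?
\end{itemize}

We reduce from two problems whose input is a simple graph $G=(V,E)$ and a parameter $\ell$. We write $N=|V|$, and $N_G[v]$ for the set consisting of $v$ and its neighbors.
\begin{itemize}
\item \domset{} asks for a set $S\subseteq V$ with $|S|\le\ell$ and $\bigcup_{v\in S}N_G[v]=V$. It is W[2]-hard~\cite{DF}.
\item \clique{} asks for $\ell$ pairwise adjacent vertices. It is W[1]-hard~\cite{DF}.
\end{itemize}

Each of our reductions turns $(G,\ell)$ into an election with a preferred candidate $p$, a budget $B$, limits $\gamma_i$ and two profiles $\xx$ and $\yy$. The profile $\yy$ is obtained from $\xx$ by changing at most $\gamma_i$ votes in each district $i$. Starting from $\xx$, to \emph{switch} a district is to replace its votes by those in $\yy$. The construction can be read in two ways.
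\begin{itemize}
\item The \emph{recounting instance} has original profile $\yy$, manipulated profile $\xx$ and $\bd=B$.
\item The \emph{manipulation instance} has original profile $\xx$, $\ba=B$ and $\bd=0$.
\end{itemize}

\begin{proposition}\label{prop:both}
Both instances are equivalent to $(G,\ell)$, provided that the following hold.
\begin{description}
\item[Forward direction.] If $(G,\ell)$ is a yes-instance, then $p$ can be made the winner by switching at most $B$ districts.
\item[Reverse direction.] If some manipulation of $\xx$ in at most $B$ districts makes $p$ the winner, then $(G,\ell)$ is a yes-instance.
\end{description}
\end{proposition}

\begin{proof}
Recounting a district in the first instance is the same as switching it, and switching at most $B$ districts is a legal manipulation in the second. So a positive answer passes from $(G,\ell)$ to the recounting instance, from there to the manipulation instance, and from there back to $(G,\ell)$.
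\end{proof}

\section{Plurality over Voters (PV)}

We start with the algorithms. Their proofs do not depend on the rule, so we state them for PD as well.

\begin{proposition}\label{prop:fptrec}
\pvrec{} and \pdrec{} are FPT in the number $k$ of districts.
\end{proposition}

\begin{proof}
Compute the winner after each of the at most $2^k$ permitted recounts.
\end{proof}

\begin{proposition}\label{prop:fptman}
\pvman{} and \pdman{} are FPT in the number $n$ of voters.
\end{proposition}

\begin{proof}
Call a candidate other than $p$ \emph{idle} if it has no votes in $\vv$. The at most $n+1$ non-idle candidates cut the order $\succ$ into at most $n+2$ blocks of consecutive idle candidates. Delete all but the first $n$ candidates of each block.

This does not change the answer. A candidate without votes wins neither a district nor the election, so the outcome of a manipulation is unaffected by idle candidates to whom it gives no votes. Moreover, any manipulation gives votes to at most $n$ idle candidates, and we can rename these, in order, as retained candidates of the same blocks. Renaming preserves the vote counts in both profiles and the relative order of all candidates involved, and hence the outcome.

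Only $O(n^2)$ candidates remain. Try all $n^{O(n)}$ manipulations, and for each one find the defender's response among the at most $2^n$ recounts.
\end{proof}

For hardness, we arrange that the preferred candidate can at best reach the present score of its rivals, and that it loses all ties. Every rival must then lose a vote. With vertices as rivals and closed neighborhoods as districts, this is the \domset{} problem.

\begin{lemma}\label{lem:pv}
\pvrec{} parameterized by $\bd$, and \pvman{} with $\bd=0$ parameterized by $\ba$, are \textup{W[2]}-hard, even for unary input.
\end{lemma}

\begin{proof}
Let $(G,\ell)$ be an instance of \domset{}. We may assume $1\le\ell\le N$, as it is trivial otherwise. Put $T=N^2+\ell N$ and $B=\ell$.

\step{Candidates:} The candidates are the vertices of $G$, a dummy $d$ and the preferred candidate $p$, who comes last in $\succ$.

\step{Districts:} For each $v\in V$ there is a district $D_v$ with $N$ voters and limit $N$. There is also one baseline district, with limit $0$.

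\step{Voting outcomes:} In $\xx$, district $D_v$ gives one vote to each vertex of $N_G[v]$ and its remaining votes to $d$. In $\yy$, it gives all its votes to $p$. In both profiles, the baseline district gives $N^2$ votes to $p$, gives $T-|N_G[u]|$ votes to each vertex $u$, and gives none to $d$.

Thus every vertex has score $T$ in $\xx$, and $p$ has score $N^2=T-\ell N$. The construction takes polynomial time even in unary, so it remains to check the two conditions of Proposition~\ref{prop:both}.

\step{Forward Direction.} Enlarge a dominating set of size at most $\ell$ to a set $S$ of size exactly $\ell$, and switch $D_v$ for all $v\in S$. Then $p$ has score $T$, every vertex has score at most $T-1$, and $d$ has score at most $N^2<T$. So $p$ wins.

\step{Reverse Direction.} A manipulation changes at most $\ell N$ votes, so it leaves $p$ with score at most $T$. As $p$ loses ties, $p$ can win only if every vertex $u$ loses a vote. That vote must lie in a manipulated district $D_v$ with $u\in N_G[v]$. Hence the at most $\ell$ vertices $v$ for which $D_v$ is manipulated dominate $G$.
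\end{proof}

\section{Plurality over Districts (PD)}\label{sec:pd}

Under PD, a district that changes hands passes its weight from one candidate to another. We give a single rival a surplus, which can be removed only along the route
\[
\text{rival}\ \longrightarrow\ \text{edges}\ \longrightarrow\ \text{their endpoints}\ \longrightarrow\ \text{dummy}.
\]
The surplus is so large that $\binom{\ell}{2}$ edges must be used. Each edge costs three districts, and the rest of the budget pays for only $\ell$ endpoints.

\begin{lemma}\label{lem:pd}
\pdrec{} parameterized by $\bd$, and \pdman{} with $\bd=0$ parameterized by $\ba$, are \textup{W[1]}-hard, even when votes and weights are given in unary.
\end{lemma}

\begin{proof}
Let $(G,\ell)$ be an instance of \clique{}, and put $K=\binom{\ell}{2}$. We may assume $\ell\ge2$ and $|E|\ge K$, as the instance is trivial otherwise. The budget is $B=3K+\ell$.

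\step{Candidates:} The candidates are the vertices and edges of $G$, a rival $r$, a dummy $d$ and the preferred candidate $p$, who comes first in $\succ$.

\step{Districts and voting outcomes:} A \emph{swing district} $a\to b$ has five voters and limit $1$. In $\xx$, three of them vote for $a$ and two for $b$; in $\yy$, two vote for $a$ and three for $b$. Changing one vote of $\xx$ leaves $a$ with at least two votes and any third candidate with at most one. So a manipulation either leaves the district with $a$ or hands it to $b$, and switching does the latter. We create the swing districts listed in Table~\ref{tab:swing}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
Swing district & $r\to e$ & $e\to v$ & $v\to d$\\ \hline
One for each & edge $e$ & edge $e$ and endpoint $v$ of $e$ & vertex $v$\\
Weight & $2$ & $1$ & $N$
\end{tabular}
\caption{The swing districts. District $a\to b$ is won by $a$ in $\xx$ and by $b$ in $\yy$.}
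\label{tab:swing}
\end{table}

Let $T$ be one more than the total weight of the swing districts. Every candidate $c\ne d$ also gets a baseline district with limit $0$ and a single voter, who votes for $c$ in both profiles. Choose the baseline weights so that, in $\xx$, the rival $r$ has score $T+2K$, while $p$, every vertex and every edge have score $T$. By the choice of $T$, these weights are positive.

The score of $p$ is always $T$, so $p$ wins exactly when no score exceeds $T$. The score of $d$ is always below $T$. The construction takes polynomial time even in unary, and $B$ depends only on $\ell$, so we again check the conditions of Proposition~\ref{prop:both}.

\step{Forward Direction.} Take a clique on $\ell$ vertices. Switch $r\to e$, $e\to u$ and $e\to v$ for each of its edges $e=uv$, and switch $v\to d$ for each of its vertices $v$. These are $3K+\ell$ districts. The rival loses $2K$, each clique edge gains $2$ and loses $2$, and each clique vertex gains $\ell-1$ and loses $N\ge\ell$. The other vertices and edges are unaffected. No score exceeds $T$, so $p$ wins.

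\step{Reverse Direction.} Take a manipulation that makes $p$ win. Let $F$ be the set of edges $e$ for which $r\to e$ changes hands, and let $U$ be the set of their endpoints. The rival must lose at least $2K$, so $|F|\ge K$. Each $e=uv\in F$ gains $2$, so it must give up both $e\to u$ and $e\to v$. Each $v\in U$ therefore gains at least $1$, so it must give up $v\to d$. Counting these districts gives
\[
3|F|+|U|\ \le\ B\ =\ 3K+\ell ,
\]
and hence $|U|\le\ell$. So $F$ consists of at least $\binom{\ell}{2}$ edges on at most $\ell$ vertices, which means that $U$ is a clique of size $\ell$.
\end{proof}

Lemmas~\ref{lem:pv} and~\ref{lem:pd} give the hardness statements of Theorems~\ref{thm:rec} and~\ref{thm:man}, and Propositions~\ref{prop:fptrec} and~\ref{prop:fptman} give the algorithms. This proves both theorems.

\section{Concluding Remarks}

The four hardness results of~\cite{GMP} follow from one covering argument for PV and one counting argument for PD. In both of our recounting instances, switching every district also elects $p$. Thus $p$ is the winner of the original profile, and recounting remains hard when the defender's goal is to restore the true winner.

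The two reductions use different features of the model. The PD reduction needs weights, and for recounting this is unavoidable unless $\mathrm{FPT}=\mathrm{W[1]}$, since unweighted \pdrec{} is solvable in polynomial time~\cite{Elkind}. For manipulation, both reductions use the limits $\gamma_i$ to restrain the attacker, as is also done in~\cite{GMP}. Our proofs do not address an attacker who may change every vote in any chosen district.

\end{document}
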